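# Co-Occurring Walks: Deterministic Approximate Matrix Multiply and Spectral Sparsification in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We derandomize column sampling for approximate matrix multiplication (AMM) in almost-linear time. Fix $\delta>0$. Given matrices $X,Y$ with $N$ nonzero entries, our algorithm, *co-occurring walks*, selects and reweights $(sr(X)+sr(Y))\cdot\mathrm{poly}(\log N/\varepsilon)$ columns in deterministic time $O(N^{1+\delta})$, where $sr$ is the stable rank. The spectral error is at most $\varepsilon\||X|\|\,\||Y|\|$, which for nonnegative data is the usual $\varepsilon\|X\|\|Y\|$. The running time does not depend on the stable ranks.

As a consequence, every graph $(V,E)$ with polynomially bounded weights has a $(1\pm\varepsilon)$ spectral sparsifier with $|V|\cdot\mathrm{poly}(\log|V|/\varepsilon)$ edges that can be found deterministically in time $O(|E|^{1+\delta})$. The main tool is a version of the trace method that inspects only an almost-linear number of walks.

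## 1 Introduction

Paired observations, such as an image and its caption or a word and its context, form two matrices $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ with one column per observation. Methods such as spectral co-clustering [Dhi01] work with the product $XY^\top$. AMM asks for matrices $B_X,B_Y$ with $\ell\ll n$ columns such that

$$\|XY^\top-B_XB_Y^\top\|\le\varepsilon\|X\|\|Y\|.\tag{1}$$

Randomized sampling of columns [DKM06, MZ11] achieves (1) with $\ell=\tilde O((sr(X)+sr(Y))/\varepsilon^2)$. Its time is essentially linear in the number of nonzero entries.

Deterministic methods give sketches that are as short or shorter. Co-occurring directions, due to Mroueh, Marcheret and Goel [MMG17], needs only $\ell=O(\sqrt{sr(X)sr(Y)}/\varepsilon)$. However, it spends time of order $(m_x+m_y)\ell$ on each column, and its faster versions for sparse inputs are randomized [LCXY21, WZ21]. Deterministic column selection [BSS12, CNW16] is slower still. This raises the question of whether the speed of sampling requires randomness.

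The best known case of this question concerns graphs. If $X=Y$ is a weighted incidence matrix, then $XY^\top$ is the Laplacian $\mathcal L_G$. A *spectral sparsifier* [ST11] is a reweighted subgraph $H$ with

$$(1-\varepsilon)\mathcal L_G\preceq\mathcal L_H\preceq(1+\varepsilon)\mathcal L_G.\tag{2}$$

Randomized algorithms find sparsifiers in nearly linear time [ST11, SS11]. Chuzhoy et al. [CGL+20] gave a deterministic almost-linear time algorithm with approximation factor $|V|^{o(1)}$. They left the factor $1+\varepsilon$ open, even for cuts.

We give a deterministic almost-linear time algorithm that achieves (2) for all graphs. It achieves (1) for all nonnegative matrices and all matrices with sparse columns.

Section 2 presents the algorithm and the results, Section 3 contains the proofs, and Section 4 compares with earlier work.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, and $sr(X)=\|X\|_F^2/\|X\|^2$. The matrix $|X|$ holds the absolute values of the entries of $X$, and $X_i$ is the $i$-th column. Vertical concatenation is $[X;Y]$. The symbol $\log$ denotes the base 2 logarithm, and $\tilde O$ hides polylogarithmic factors. Constants may depend on $\delta$. We often use the *Schur test*: if the absolute row sums of $M$ are at most $\alpha$ and its absolute column sums are at most $\beta$, then $\|M\|\le\sqrt{\alpha\beta}$.

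## 2 Sketching from Shrinkage to Deterministic Sampling

### 2.1 Shrinkage: *Co-occurring Directions*

Co-occurring directions extends frequent directions [Lib13] to a pair of matrices. It keeps $\ell$ dense column pairs and repeatedly shrinks the singular values of their product.

**Theorem 1 ([MMG17]).** *For $\ell\le\min(m_x,m_y)$, co-occurring directions runs in time $O(n(m_x+m_y+\ell)\ell)$ and has spectral error at most $2\|X\|_F\|Y\|_F/\ell$.*

The cost of reaching (1) therefore grows with the dimensions and with the stable ranks.

### 2.2 Deterministic Sampling: *Co-occurring Walks*

**Definition 1.** A *sampled sketch of length $\ell$* is a nonnegative diagonal matrix $W=\mathrm{diag}(w)$ with at most $\ell$ nonzero entries. The corresponding columns of $XW^{1/2}$ and $YW^{1/2}$ form $B_X$ and $B_Y$, so that $B_XB_Y^\top=XWY^\top$.

Algorithm 1 repeatedly gives signs to the short columns, doubles the weight of the positive ones and deletes the negative ones. Here $N$ is the input size and $\Delta$ is a fixed power of $\log N/\varepsilon$, up to rounding.

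> **Algorithm 1: Sampling**
> 1. Scale $X,Y$ so that $\||X|\|,\||Y|\|\in[\frac12,1]$. Put $Z=\frac14[X;Y;|X|;|Y|]$.
> 2. Set $w_i=1$ if $\|Z_i\|\ge1/N$, and $w_i=0$ otherwise.
> 3. While $I=\{i:0<w_i\|Z_i\|^2\le1/\Delta\}$ is nonempty:
>    - Find signs that make $\sum_{i\in I}\sigma_iw_iZ_iZ_i^\top$ small (Lemma 5).
>    - If this matrix has positive trace, reverse all the signs.
>    - Set $w_i\gets(1+\sigma_i)w_i$ for $i\in I$.
> 4. Return $W=\mathrm{diag}(w)$.

The difficulty is to find the signs. We reduce this to signing the edges of a graph so that its adjacency matrix has small norm. The trace method would use a logarithmic power of that matrix, which is dense.

Instead we square the matrix, color the vertices, and keep only the blocks whose two colors are adjacent in a small expander. Each block is a new instance on far fewer vertices, while the total size grows only slightly. After a constant number of rounds there are so few vertices that many walks must *co-occur*, that is, share both endpoints. It then suffices to make co-occurring walks cancel, which is a scalar problem.

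> **Algorithm 2: Signing** (the terms are defined in Section 3.2)
> 1. Form the system of all walks of length $q$.
> 2. For each system, set aside the bad walks and record the heavy bundles.
> 3. If the system has level less than $L$, color its end vertices. Join pairs of light walks along an expander on the colors, and apply steps 2 and 3 to each resulting system.
> 4. Choose signs that make every recorded bundle nearly cancel.

#### 2.2.1 Main Results

Matrices are given as lists of their nonzero entries.

**Theorem 2 (AMM).** *For every $\delta>0$ there are a constant $C$ and a deterministic algorithm with the following property. Given nonzero matrices $X,Y$ with $N$ nonzero entries in total, and $\varepsilon\in(0,\frac12]$, it runs in time $O(N^{1+\delta})$ and returns a sampled sketch with*

$$\ell\le\big(sr(X)+sr(Y)\big)\Big(\frac{\log N}{\varepsilon}\Big)^{C},\qquad \|XY^\top-XWY^\top\|\le\varepsilon\,\||X|\|\,\||Y|\|.$$

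**Theorem 3 (Spectral Sparsification).** *For every $\delta>0$ there are a constant $C$ and a deterministic algorithm with the following property. Given a graph $G=(V,E)$ with weights in $[1,U]$, and $\varepsilon\in(0,\frac12]$, it runs in time $O(|E|^{1+\delta})$ and returns a reweighted subgraph that satisfies (2) and has at most*

$$|V|\log(2U)\Big(\frac{\log|V|}{\varepsilon}\Big)^C$$

*edges.*

#### 2.2.2 Discussion of Main Results

For nonnegative data, such as counts or rectified features, Theorem 2 gives exactly (1).

Suppose instead that the entries have arbitrary signs and each column has at most $s$ nonzero entries. For a unit vector $v$, Cauchy–Schwarz gives

$$\||X|^\top v\|^2\le s\sum_{u,i}X_{ui}^2v_u^2\le s\max_u\sum_iX_{ui}^2\le s\|X\|^2.\tag{3}$$

Running the algorithm with accuracy $\varepsilon/s$ then gives (1), with $\ell$ larger by a factor $s^C$. For dense matrices with heavy cancellation, Theorem 2 is weaker than (1).

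The algorithms are uniform in $\delta$. Let $\delta$ tend to zero slowly, and assume polynomially bounded weights and $\varepsilon\ge|V|^{-o(1)}$. Theorem 3 then gives $|V|^{1+o(1)}$ edges in time $|E|^{1+o(1)}$. Since (2) preserves every cut, this also settles the case of cut sparsifiers.

The exponent is large: our proof gives $C=2^{O(1/\delta)}$. The sketches are therefore longer than random ones, and the dependence on $\varepsilon$ is far from $\varepsilon^{-2}$. The results are asymptotic, and we report no experiments.

#### 2.2.3 Running Time and Streaming

**Running time.** We count arithmetic operations, comparisons and evaluations of elementary functions. The greedy procedures in Lemmas 2 and 3 minimize sums of positive terms. Their statements leave a factor 2 of slack in these sums, so relative accuracy $N^{-O(1)}$ is enough for them.

**Sketches of sketches.** For sparse columns the method also works in the one-pass model of [MMG17].

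**Corollary 4.** *Fix $\delta>0$ and let $m=m_x+m_y$. Suppose that $n$ is known and that all columns of $X$ and $Y$ have at most $s$ nonzero entries. A deterministic one-pass algorithm achieves (1) with memory $m^{1+\delta}(s\log n/\varepsilon)^{O(1)}$ and amortized time $m^{\delta}(s\log n/\varepsilon)^{O(1)}$ per column.*

In Theorem 1 both quantities are of order $m\ell$, which is quadratic in the dimension when the stable ranks are large.

## 3 Proofs

We assume throughout that $\delta\le1$.

### 3.1 Three scalar tools

The first tool is the standard expander obtained from a small-bias set.

**Lemma 1 ([AGHP92]).** *Let $t=2^b$ and $\eta\in(0,1)$. One can construct a multiset $\Gamma$ of at most $(2\log(2t)/\eta)^2$ elements of $\mathbb F_2^b$, in time $|\Gamma|\,\mathrm{polylog}(t/\eta)$, such that for all vectors $x_c,y_c$ indexed by $c\in\mathbb F_2^b$,*

$$\Big|\sum_{c,c'}\langle x_c,y_{c'}\rangle-t\,\mathbb E_{g\in\Gamma}\sum_c\langle x_c,y_{c+g}\rangle\Big|\le t\eta\Big(\sum_c\|x_c\|^2\sum_c\|y_c\|^2\Big)^{1/2}.$$

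Indeed, [AGHP92] gives a multiset on which every nontrivial character has mean at most $\eta$ in absolute value. The average of the shifts by $g\in\Gamma$ is then within $\eta$, in spectral norm, of the matrix with all entries $1/t$.

**Lemma 2 (balanced coloring).** *Consider $J$ nonnegative functions on a set $V$, with total support size $S$. Suppose that each function $f$ has values at most $K_f$ and sum at most $d_f$. In time $O((S+|V|)t)$ one can color $V$ with $t$ colors so that every $f$ has sum at most $2d_f/t+K_f\log(2Jt)$ on every color class.*

*Proof.* Color the elements one at a time, greedily minimizing

$$\sum_{f,c}\ \prod_{v\text{ colored }c}\Big(1+\frac{f(v)}{K_f}\Big)\prod_{v\text{ colored}}\Big(1+\frac{f(v)}{tK_f}\Big)^{-1}.$$

This sum starts at $Jt$, and a uniformly random color preserves it in expectation. So at the end each term is at most $2Jt$, and its first product is at most $2Jt\,e^{d_f/(tK_f)}$. Now use $1+x\ge2^x$ on $[0,1]$ and take logarithms. ∎

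For a polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficient vector.

**Lemma 3 (signs for polynomials).** *Consider multilinear polynomials of degree at most $k$ in $\sigma_1,\dots,\sigma_n$, with $S$ monomials in total. Put $\theta^2=2\ln(4kS)$. In time $\tilde O(kS+n)$ one can find $\sigma\in\{\pm1\}^n$ such that each of the polynomials satisfies*

$$f(\sigma)^2\le(1+\theta^2)^k\|f\|^2.$$

*Proof.* Write each monomial as a decreasing sequence of indices. For each $f$, form the tree of prefixes of its sequences. The children of a node $\mu$ have the form $\mu i$, where $i$ is smaller than every index in $\mu$. Let $f_\mu$ be the coefficient of $\mu$, possibly zero, and define

$$c_\mu=f_\mu+\sum_i\sigma_ic_{\mu i},\qquad v_\mu=f_\mu^2+\sum_iv_{\mu i}.$$

At the root these equal $f(\sigma)$ and $\|f\|^2$. Note that $c_{\mu i}$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

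The trees have at most $kS$ internal nodes in total. For each of them put $V_\mu=(1+\theta^2)^{k-|\mu|-1}\sum_iv_{\mu i}$. Choose $\sigma_1,\sigma_2,\dots$ in order. Let $s_\mu$ and $u_\mu$ be the sums of $\sigma_ic_{\mu i}$ and of $c_{\mu i}^2$ over the indices chosen so far, and let

$$\Phi=\sum_\mu\cosh\big(\theta s_\mu/\sqrt{V_\mu}\big)\exp\big(-\theta^2u_\mu/(2V_\mu)\big).$$

Since $\frac12(\cosh(x+y)+\cosh(x-y))\le e^{y^2/2}\cosh x$, one value of the next sign does not increase $\Phi$. We take that value. Each tree edge is processed once, which gives the running time.

At the end every term of $\Phi$ is at most $2kS$. Hence $u_\mu\le V_\mu$ implies $|s_\mu|\le\theta\sqrt{V_\mu}$.

We show from the leaves upward that $c_\mu^2\le(1+\theta^2)^{k-|\mu|}v_\mu$. This is clear at a leaf. At an internal node, the claim for the children gives $u_\mu\le V_\mu$. Therefore

$$c_\mu^2\le\big(|f_\mu|+\theta\sqrt{V_\mu}\big)^2\le(1+\theta^2)(f_\mu^2+V_\mu)\le(1+\theta^2)^{k-|\mu|}v_\mu.\qquad∎$$

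### 3.2 Signing by co-occurring walks

A *signed matching* is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and each column. Put

$$L=\lceil2/\delta\rceil,\qquad\tau=2^{2L+5}+1,\qquad C_1=2^{L+4}\tau.$$

**Lemma 4 (main lemma).** *Let $N$ be sufficiently large in terms of $\delta$. Let $a\ge\log^2N$ be an integer, and suppose that $\Delta=a^{C_1}\le N^\delta$. Let $P_1,\dots,P_n$ be signed matchings of a common shape, with at most $N$ nonzero entries in total. Suppose that each row and each column is nonzero in at most $\Delta$ of them. Then in deterministic time $O(N^{1+5\delta})$ one can find signs with*

$$\Big\|\sum_i\sigma_iP_i\Big\|\le48\Delta/a.$$

*Proof.* Form a bipartite multigraph on the rows and columns, with an edge *labelled* $i$ for each nonzero entry of $P_i$. After isolated vertices are deleted, it has at most $2N$ vertices. Its degrees are at most $\Delta$, and the edges at a vertex have distinct labels.

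The value of an edge labelled $i$ is its entry times $\sigma_i$. The value of a walk is the product of the values of its edges. Let $A$ be the resulting symmetric adjacency matrix, so that $\|A\|=\|\sum_i\sigma_iP_i\|$.

**Step 0: parameters.** Choose an integer $q$ such that $R=\Delta^q$ lies in $[N^\delta,N^{2\delta}]$. Set

$$k_j=2^jq,\qquad k=k_L,\qquad\eta=a^{-k},\qquad T=a^\tau,\qquad r=2^{-L-3}q,\qquad K=a^{3k}\Delta^r.$$

Let $d_0=(3\Delta/T)^q$, and let $t$ be a power of two with $aK\le d_0/t\le2aK$. Define

$$e_j=3d_j/t,\qquad d_{j+1}=d_je_j.$$

Then $e_{j+1}=e_j^2$, and $d_j/t\ge aK$ for all $j$. The choice of constants gives

$$T^k=a^{\tau k}=R^{1/16},\qquad(\Delta^r)^{2^L}=R^{1/8},\qquad e_0\le6aK\le a^{5k}\Delta^r.\tag{4}$$

Since $t\ge R/(2aKT^q)$, it follows that $R^{3/4}\le t\le R$.

Because $N$ is large, every quantity of order $\log N$ is at most $a$. This applies to $k$. It also applies to the logarithmic terms in Lemmas 1–3, since Step 3 shows inductively that all our instances have size $N^{O(1)}$.

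**Step 1: types and systems.** Use Lemma 2 to give each label one of $T$ *letters*, so that each vertex meets at most $2\Delta/T+a\le3\Delta/T$ edges of each letter. The *type* of a walk is its sequence of letters.

A *system of level $j$* is a set $\mathcal S$ of walks of length $k_j$ with the following property:

> For each vertex $u$ and each type, at most $d_j$ walks of that type in $\mathcal S$ start at $u$, and at most $d_j$ end at $u$.

Let $M_{\mathcal S}$ be the matrix whose $(u,v)$ entry is the total value of the walks in $\mathcal S$ from $u$ to $v$. At most

$$D_j=T^{k_j}d_j$$

walks start, or end, at any vertex. The set of all walks of length $q$ is a system of level 0, and its matrix is $A^q$.

**Step 2: bad, heavy and light walks.** A position in a type is *repeated* if its letter also occurs at another position. A type is *bad* if it has more than $r$ repeated positions, and *good* otherwise.

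In a bad type, more than $r/2$ positions copy an earlier letter. For a uniformly random type, a given set of $i$ positions does so with probability at most $(k/T)^i$. So at every level $j\le L$ the fraction of bad types is at most

$$2^k(k/T)^{r/2}\le a^k\,a^{-(\tau-1)r/2}=a^{-k}=\eta.\tag{5}$$

A *bundle* of a system consists of all its walks with a given start, a given end and a given good type. A bundle is *heavy* if it has more than $K$ walks, and *light* otherwise. This splits the matrix of the system as

$$M_{\mathcal S}=M^{\rm bad}+M^{\rm heavy}+M^{\rm light}.$$

**Step 3: the recursion.** Let $\mathcal S$ have level $j<L$. Suppose that it has at most $n_j$ start vertices and at most $n_j$ end vertices, where $n_0=2N$.

Apply Lemma 2 to the end vertices, with colors in $\mathbb F_2^{\log t}$. For each start $u$ and type $\omega$, include the function that maps $v$ to the size of the light bundle $(u,v,\omega)$, or to zero if there is none. Include also the constant function 1. The coloring then has two properties:

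- For each start and each type, at most $2d_j/t+aK\le e_j$ light walks end in any one color.
- Each color class has at most $n_{j+1}:=2n_j/t+a$ vertices.

Take $\Gamma$ from Lemma 1 with parameters $t$ and $\eta$, so that $|\Gamma|\le a^{4k}$. For a color $c$ and $g\in\Gamma$, define the *child* $\mathcal S_{c,g}$ as follows. Take every pair of light walks $\pi,\pi'$ that have a common start and end in colors $c$ and $c+g$ respectively. The child contains the walk that traverses $\pi$ backward and then $\pi'$.

Fix the start and the type of such a walk. There are at most $d_j$ choices for $\pi$, and then at most $e_j$ choices for $\pi'$. The same count applies when the end is fixed. So $\mathcal S_{c,g}$ is a system of level $j+1$, with at most $n_{j+1}$ start vertices and at most $n_{j+1}$ end vertices. If $M_c$ consists of the columns of $M^{\rm light}$ of color $c$, then

$$M_{\mathcal S_{c,g}}=M_c^\top M_{c+g}.\tag{6}$$

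We construct all nonempty systems down to level $L$. This construction does not involve the signs.

From level $j$ to level $j+1$, the total number of walks grows by a factor of at most $|\Gamma|T^{k_j}e_j$. By (4), the product of these factors is at most

$$a^{4kL}\,T^k\,(a^{5k}\Delta^r)^{2^L}\le a^{2\tau k}R^{1/8}=R^{1/4}.$$

Each level therefore holds at most $2NR^{5/4}$ walks. Grouping walks costs a sort, and coloring costs a further factor $t\le R$. The total time is $\tilde O(NR^{9/4})=O(N^{1+5\delta})$.

Finally, $t/2\ge R^{1/2}\ge N^{\delta/2}$, so

$$n_L\le2N(2/t)^L+2a\le3a.\tag{7}$$

**Step 4: choosing the signs.** For a heavy bundle $\mathcal B$, let $f_{\mathcal B}$ be the total value of its walks. We reduce it to a multilinear polynomial using $\sigma_i^2=1$.

At most $\Delta^r$ walks of $\mathcal B$ give any one monomial. To see this, follow a walk from the common start. At a position that is not repeated, the label is the only variable with that letter in the monomial, and the label determines the edge. At each of the at most $r$ repeated positions there are at most $\Delta$ choices.

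It follows that $\|f_{\mathcal B}\|^2\le\Delta^r|\mathcal B|$. Apply Lemma 3 once, to the heavy bundles of all systems at all levels. This stays within the time bound. Since $|\mathcal B|>K$, the resulting signs satisfy

$$f_{\mathcal B}(\sigma)^2\le a^k\Delta^r|\mathcal B|\le\eta^2|\mathcal B|^2.\tag{8}$$

**Step 5: bounding the norm.** For these signs, let $b_j$ be the maximum of $\|M_{\mathcal S}\|/D_j$ over the constructed systems of level $j$. Set $b_j=0$ if there are none. By (5), (8) and the Schur test,

$$\|M^{\rm bad}\|\le\eta D_j,\qquad\|M^{\rm heavy}\|\le\eta D_j.$$

At level $L$, at most $T^kKn_L$ light walks start, or end, at any vertex. By (7),

$$\|M^{\rm light}\|/D_L\le3aK/d_L\le3/t\le\eta.$$

Thus $b_L\le3\eta$.

Now let $j<L$. The Schur test gives $\|M_c\|^2\le(T^{k_j}e_j)(T^{k_j}d_j)=D_{j+1}$. Split a unit vector $x$ into parts $x_c$ by color. Lemma 1, applied to the vectors $M_cx_c$, and (6) give

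$$\begin{aligned}\|M^{\rm light}x\|^2&=\sum_{c,c'}\langle M_cx_c,M_{c'}x_{c'}\rangle\\&\le t\,\mathbb E_{g\in\Gamma}\sum_cx_c^\top M_{\mathcal S_{c,g}}x_{c+g}+t\eta\sum_c\|M_cx_c\|^2\\&\le tD_{j+1}(b_{j+1}+\eta).\end{aligned}$$

The last line uses $\sum_c\|x_c\|\|x_{c+g}\|\le1$. Since $tD_{j+1}=3D_j^2$, we obtain

$$b_j\le2\eta+\sqrt{3(b_{j+1}+\eta)}.$$

Downward induction now gives $b_j\le16\eta^{2^{j-L}}$, because $2+\sqrt{51}<16$. In particular $b_0\le16a^{-q}$. As $D_0=(3\Delta)^q$, we conclude that

$$\|A\|^q=\|A^q\|\le16(3\Delta/a)^q.\qquad∎$$

We need two extensions of Lemma 4.

*Larger degrees.* Suppose that each row is used by at most $\rho$ matchings and each column by at most $\rho'$. Split each row into at most $\lceil\rho/\Delta\rceil$ copies, each used at most $\Delta$ times, and do the same for columns. The maps that add the copies back together have norms at most $\lceil\rho/\Delta\rceil^{1/2}$ and $\lceil\rho'/\Delta\rceil^{1/2}$. Applying the lemma to the split matchings gives

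$$\Big\|\sum_i\sigma_iP_i\Big\|\le\frac{48}a\sqrt{(\rho+\Delta)(\rho'+\Delta)}.\tag{9}$$

*Several families.* Taking direct sums after splitting, one choice of signs satisfies (9) for many families at once, each with its own $\rho$ and $\rho'$. In that case $N$ must bound their total number of nonzero entries.

### 3.3 From matchings to columns

**Lemma 5.** *Let $N$ be sufficiently large, let $a\ge\log^8N$ be an integer, and suppose that $\Delta=a^{C_1}\le N^\delta$. Let $Z$ have at most $N$ nonzero entries, with $\||Z|\|\le1$ and $\|Z_i\|^2\le1/\Delta$ for all $i$. In deterministic time $O(N^{1+11\delta})$ one can find signs with*

$$\Big\|\sum_i\sigma_iZ_iZ_i^\top\Big\|=O(\log^6N/a).$$

*Proof.* Delete zero rows and columns. We split $Z$ into pieces for which the Schur test is accurate, and then treat each pair of pieces.

**The pieces.** Let

$$H=\frac12\begin{pmatrix}0&|Z|\\|Z|^\top&0\end{pmatrix},\qquad p=\sum_{j=0}^{J-1}H^j\mathbf 1,\qquad J=\lceil\log 2N\rceil.$$

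Since $\|H\|\le\frac12$, the entries of $p$ lie in $[1,2\sqrt{2N}]$. Also $Hp=p-\mathbf 1+H^J\mathbf 1\le p$ entrywise. So for every row $u$ and every column $i$,

$$\sum_{i'}|Z_{ui'}|\,p_{i'}\le2p_u,\qquad\sum_{u'}|Z_{u'i}|\,p_{u'}\le2p_i.\tag{10}$$

Truncate the entries toward zero after $\lceil2\log N\rceil$ binary digits. This changes any signed sum $\sum_i\sigma_iZ_iZ_i^\top$ by at most $2N^{-3/2}\le1/a$ in norm.

Group the nonzero digits by their value $\beta$, and by the power of two $\lambda$ with $\lambda\le p_i/p_u<2\lambda$. Split each group further by columns, according to the power of two $s$ for which the column has more than $s/2$ and at most $s$ entries in the group. The truncated matrix becomes a sum of $O(\log^3N)$ pieces $\beta B$, where $B$ has entries in $\{0,\pm1\}$.

By (10), each row of $B$ has at most $\rho=2/(\beta\lambda)$ nonzero entries, and $s\le8\lambda/\beta$. The bound on the column norms gives $\beta^2s\le2/\Delta$. Together these yield

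$$\beta^2s(\rho+\Delta)\le18.\tag{11}$$

**A pair of pieces.** Consider pieces $\beta B$ and $\beta'B'$, possibly equal, with parameters $s\ge s'$ and $\rho,\rho'$. Keep only the columns that are nonzero in both. Form $B''$ by repeating each row of $B'$ exactly $s/s'$ times. Then $B''$ has at most $s$ nonzero entries per column and at most $\rho'$ per row. Moreover,

$$\Big\|\sum_i\sigma_iB_iB_i'^\top\Big\|=\sqrt{s'/s}\,\Big\|\sum_i\sigma_iB_iB_i''^\top\Big\|.$$

Number the nonzero entries of $B_i$ by distinct elements of $\mathbb F_2^{\log s}$, and do the same for $B_i''$. Let $P_{i,g}$ retain the entries of $B_iB_i''^\top$ whose two numbers differ by $g$. This is a signed matching.

Take $\Gamma$ from Lemma 1 with parameters $s$ and $1/a$. For unit vectors $x,y$,

$$\big|x^\top\big(B_iB_i''^\top-s\,\mathbb E_{g\in\Gamma}P_{i,g}\big)y\big|\le\frac sa\,\big\|x|_{\mathrm{supp}\,B_i}\big\|\,\big\|y|_{\mathrm{supp}\,B_i''}\big\|.$$

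By Cauchy–Schwarz, the sum of the right side over $i$ is at most $(s/a)\sqrt{\rho\rho'}$.

**All pairs at once.** Apply (9) simultaneously to the families $(P_{i,g})_i$, for all pairs of pieces and all $g$. They have $O(Na^2\log^8N)\le N^{1+\delta}$ nonzero entries in total. So Lemma 4 applies with $N^{1+\delta}$ in place of $N$, and takes time $O(N^{1+11\delta})$. For each pair, (9) and (11) give

$$\beta\beta'\Big\|\sum_i\sigma_iB_iB_i'^\top\Big\|\le\frac{49}a\,\beta\beta'\sqrt{ss'(\rho+\Delta)(\rho'+\Delta)}\le\frac{49\cdot18}a.$$

Summing over the $O(\log^6N)$ pairs and their transposes proves the lemma. ∎

### 3.4 Proof of Theorem 2

Double $N$, so that it bounds the number of nonzero entries of $Z$ in Algorithm 1. Put $a=\lceil\log^8N/\varepsilon\rceil$ and $\Delta=a^{C_1}$. If $N$ is below a constant depending on $\delta$, or if $\Delta>N^\delta$, then $N\le(\log N/\varepsilon)^C$ for a suitable $C$. In these cases we keep all nonzero columns. Otherwise we run Algorithm 1.

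**Scaling.** The matrix $G=|X||X|^\top$ has a nonnegative top unit eigenvector, whose inner product with $\mathbf 1$ is at least 1. With zero rows deleted, this gives

$$\|G\|^j\le\|G^j\mathbf 1\|\le\sqrt N\|G\|^j.$$

So $O(\log N)$ matrix–vector products determine $\||X|\|$ within a factor 2. The same holds for $Y$.

**Number of rounds.** A column that leaves $I$ never returns. A column still in $I$ after $j$ rounds has $w_i\|Z_i\|^2\ge2^j/N^2$. There are thus at most $2\log N$ rounds.

**Error.** We claim that throughout the algorithm

$$\|Z(W-\mathrm{Id})Z^\top\|\le\varepsilon/64.\tag{12}$$

Step 2 of Algorithm 1 contributes at most $1/N\le1/a$ to this error.

While (12) holds, its last two diagonal blocks show that $\||X|W^{1/2}\|^2$ and $\||Y|W^{1/2}\|^2$ are at most $5/4$. Hence $\||Z|W^{1/2}\|\le1$, and Lemma 5 applies to the columns $\sqrt{w_i}Z_i$, $i\in I$. The round changes $ZWZ^\top$ by $O(\log^6N/a)$ in norm.

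The accumulated error is therefore $O(\varepsilon/\log N)$, which proves (12) for large $N$. The block of (12) that corresponds to $XY^\top$ gives

$$\|XY^\top-XWY^\top\|\le\varepsilon/4\le\varepsilon\||X|\|\,\||Y|\|.$$

**Length and time.** The trace of $ZWZ^\top$ never increases, and each surviving column contributes more than $1/\Delta$ to it. After scaling, $\|X\|,\|Y\|\le1$. Hence

$$\ell\le\Delta\|Z\|_F^2\le\Delta\big(sr(X)+sr(Y)\big).$$

The time is $O(N^{1+12\delta})$. Replacing $\delta$ by $\delta/12$ finishes the proof. ∎

### 3.5 Proof of Theorem 3

We use the deterministic expander decomposition of [CGL+20], in the following form.

> For every fixed $\delta>0$, given an unweighted graph with $e$ edges, one can partition its vertices in deterministic time $O(e^{1+\delta})$ so that at most $e/2$ edges join different parts, and every part induces a subgraph of conductance at least $(\log 4e)^{-O(1)}$.

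Group the edges of $G$ into at most $\log(2U)$ classes, with weights in each class within a factor 2 of each other. In each class apply the decomposition, remove the edges inside the parts, and repeat on the remaining edges.

This partitions $E$ into subgraphs $F$ of weighted conductance at least $\phi=(\log 4|V|)^{-O(1)}$. Each vertex lies in $O(\log|V|\log 2U)$ of them.

Fix such an $F$, and let $D$ be its diagonal matrix of weighted degrees. Let $X$ have a column $\sqrt{\omega}\,D^{-1/2}(\mathbf e_u-\mathbf e_v)$ for each edge $uv$ of weight $\omega$. Then $XX^\top=D^{-1/2}\mathcal L_FD^{-1/2}$.

The rows of $X$ are unit vectors, so $sr(X)\le|V(F)|$. By (3), $\||X|\|^2\le2$. By Cheeger's inequality, every nonzero eigenvalue of $XX^\top$ is at least $\phi^2/2$.

Apply Theorem 2 with $Y=X$ and accuracy $\varepsilon\phi^2/4$. The matrix $X(W-\mathrm{Id})X^\top$ has norm at most $\varepsilon\phi^2/2$, and it vanishes on the kernel of $XX^\top$. Hence

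$$(1-\varepsilon)XX^\top\preceq XWX^\top\preceq(1+\varepsilon)XX^\top.$$

Conjugating by $D^{1/2}$ gives a sparsifier of $F$ with $|V(F)|(\log|V|/\varepsilon)^{O(1)}$ edges. The sum of these sparsifiers satisfies (2) and has the stated size. The subgraphs are edge-disjoint and $x^{1+\delta}$ is superadditive, so the total time is $O(|E|^{1+\delta})$. ∎

### 3.6 Proof of Corollary 4

Let $h=\lceil\log 2n\rceil$ and $\varepsilon'=\varepsilon/(2h)$. Consider any weighted set of columns of $[X;Y]$, and let $G$ be the sum of their weighted outer products. Normalize the nonzero rows to unit length. The resulting matrix $Z$ has $sr(Z)\le m$, and $\||Z|\|^2\le2s$ by (3).

Theorem 2 with accuracy $\varepsilon'/(2s)$ therefore reduces the set to at most $\ell=m(s\log n/\varepsilon)^{O(1)}$ columns. Their matrix $G'$ satisfies

$$\pm(G'-G)\preceq\varepsilon'\,\mathrm{diag}(G).\tag{13}$$

Cut the stream into blocks of $\ell$ columns, each of height 0. Whenever two stored sketches have equal height, reduce their union to one sketch of the next height. At the end, output the union of the stored sketches. There are $O(h)$ sketches in memory and at most $n/\ell$ reductions. Each reduction uses $O((s\ell)^{1+\delta})$ time and space. This gives the stated resource bounds.

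Reductions of equal height act on disjoint sets of columns, so their inequalities (13) add. Each height increases the diagonal by a factor of at most $1+\varepsilon'$.

Let $\Lambda=\mathrm{diag}(\Lambda_X,\Lambda_Y)$ hold the squared row norms of $X$ and $Y$. The total error $\mathcal E$ then satisfies

$$\pm\mathcal E\preceq\big((1+\varepsilon')^h-1\big)\Lambda\preceq\varepsilon\Lambda.$$

Its off-diagonal block has norm at most $\varepsilon\|\Lambda_X\|^{1/2}\|\Lambda_Y\|^{1/2}\le\varepsilon\|X\|\|Y\|$. ∎

## 4 Previous Work on AMM and Sparsification

**Random sampling.** Column sampling for AMM is analyzed in [DKM06, MZ11]. For graphs, [ST11, SS11] give nearly linear time algorithms, and [LS17] reaches $O(|V|/\varepsilon^2)$ edges. These results have better size bounds than ours, and all use randomness.

**Shrinkage.** Frequent directions [Lib13] and co-occurring directions [MMG17] are deterministic and store dense sketches. Luo et al. [LCXY21] sharpen the bound of Theorem 1. The sparse variants [GLP16, LCXY21, WZ21] use randomized subspace iteration and spend about $\ell$ operations per nonzero entry.

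**Deterministic selection.** Batson, Spielman and Srivastava [BSS12] find $O(|V|/\varepsilon^2)$ edges in time $O(|E||V|^3/\varepsilon^2)$. Cohen, Nelson and Woodruff [CNW16] adapt their method to (1). Matrix pessimistic estimators [WX08, Zou12] also run in polynomial time, using dense matrix potentials.

**Fast deterministic sparsification.** The sparsifiers of [CGL+20] take time $O(|E|^{1+\delta})$ and have a polylogarithmic approximation factor. The closest result we know with factor $1+\varepsilon$ is a recent preprint of Li and Vaughn [LV26], which we quote from memory. For constant $\varepsilon$ it takes time $|E|^{1+o(1)}+\tilde O(|V|^2)$, which is almost linear for dense graphs. Theorem 3 has no quadratic term, but its size bound is worse.

**Ingredients.** Several of our tools come from earlier work.

- Signings with small spectral norm were studied by Bilu and Linial [BL06].
- Replacing a complete graph by an expander inside a matrix square is the derandomized squaring of Rozenman and Vadhan [RV05].
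- Lemma 2 is a standard pessimistic estimator [Rag88].
- Lemma 3 combines Spencer's hyperbolic cosine method [Spe77] with an induction on the degree in the spirit of Kim and Vu [KV00].
- Recursions that trade fewer vertices for longer walks appear in short cycle decompositions [CGP+18].
- The reduction to expanders is due to Spielman and Teng [ST11], and Corollary 4 uses the standard merge-and-reduce scheme.

To our knowledge, the new step is the recursion in Lemma 4. Placing the expander on vertex colors breaks the square into smaller instances. This turns one spectral constraint into an almost-linear number of scalar constraints, all of which can be written down before any sign is chosen.

## 5 Conclusion

For nonnegative matrices, matrices with sparse columns and graph Laplacians, spectral-norm column sampling can be done deterministically in almost-linear time. Two questions remain. One is whether the optimal length, $O((sr(X)+sr(Y))/\varepsilon^2)$ columns or $O(|V|/\varepsilon^2)$ edges, can be reached in the same time. The other is whether $\||X|\|\,\||Y|\|$ in Theorem 2 can be replaced by $\|X\|\|Y\|$ for all matrices.
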